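# Undecidability and running time of map seeking circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The map-seeking circuit (MSC) searches for a composition of transformations by lowering the weights of competing maps. We ask how long it can take to reach a decision when it is started from unit weights and updated synchronously in exact arithmetic. For every rational step size in $(0,1]$ and every positive rational threshold, we show that three layers of a fixed size can encode the halting problem. The circuit returns the best match if a given program accepts, reports "no match found" if it rejects, and converges to an internal fixed point if it runs forever. For arrays with $b$-bit entries, the longest time to a decision is the busy beaver function of $\Theta(b)$. When the step size is at most $1/100$, our arrays satisfy the step size condition of Gedeon and Arathorn. They are not generic, but both decisions and the lower bound persist under sufficiently small perturbations of the array and of the initial weights.

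**Key words:** Map seeking circuits, dynamical systems, undecidability, lower bounds.

## 1 Introduction

This paper concerns the limits of a convergence theory for the map-seeking circuit of Arathorn [2]. The circuit selects one transformation from each of several layers so that their composition carries one pattern close to another. It works with superpositions of transformations, so one iteration can be much cheaper than an exhaustive search. Whether this is a saving depends on the number of iterations.

Gedeon and Arathorn [5] formulated the circuit as a discrete dynamical system. Their main theorem states that, under a step size condition and for generic data, an open and dense set of initial weights leads to a single composition or to zero. The proof uses an iteration count for which no estimate is given [5, Corollary 3.7]. Harker, Vogel and Gedeon [6] analyzed constrained optimization variants, and Kent, Frady, Sommer and Olshausen [8] compared the circuit, started from unit weights, with other factorization methods. We know of no earlier undecidability result or comparable lower bound for the circuit.

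Two improvements of [5] suggest themselves. One would like to replace genericity by an exact test which says whether the circuit will reach a decision on given data. One would also like to bound the number of iterations in terms of the size of the data. We show that the test does not exist and that no computable bound holds, even for a fixed circuit on which exhaustive search needs a fixed number of comparisons.

Other learning rules are known to perform general computations, among them online gradient descent [4] and replicator dynamics [1]. The map-seeking circuit is constrained in ways that these systems are not. It has no input stream, and every weight is nonincreasing, so every trajectory converges. In addition, its coefficients are nonnegative and its starting point is prescribed.

## 2 Results

We recall the model of [5] for three layers with $n$ maps each. The data are a *correspondence array*
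$$c(i,j,k)=\langle T^{(3)}_kT^{(2)}_jT^{(1)}_i(I),M\rangle\ge 0.$$
Every array has this form. Take an orthonormal basis indexed by words of length at most three, and let $I$ be the empty word. Let $T_i^{(\ell)}$ append $i$ to words of length $\ell-1$ and annihilate the others, and put the entries of $c$ in $M$.

For weights $\mathbf x^{(1)},\mathbf x^{(2)},\mathbf x^{(3)}$ set
$$f=\sum c(i,j,k)\,x_i^{(1)}x_j^{(2)}x_k^{(3)},\qquad g_i^{(\ell)}=\frac{\partial f}{\partial x_i^{(\ell)}},\qquad K^{(\ell)}=\max_i g_i^{(\ell)}.$$
We call $g_i^{(\ell)}$ the *match* of map $i$. As in [5, (9)–(10)], the maximum runs over all maps, including those of weight zero. Given a step size $\kappa$ and a threshold $\epsilon$, all weights are updated simultaneously by
$$x_i^{(\ell)}\longmapsto\begin{cases}\max\bigl(0,\;x_i^{(\ell)}-\kappa(1-g_i^{(\ell)}/K^{(\ell)})\bigr)&\text{if }K^{(\ell)}\ge\epsilon,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

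The circuit *decides* when it reaches either zero or a fixed point with exactly one positive weight in each layer. Other fixed points are called *internal*. We write $\mathbf 1$ for the state with all weights equal to one, and $c_{min}$, $c_{max}$ for the smallest and largest nonzero entries of $c$. We can now state the main result.

**Theorem 2.1** *Fix rational numbers $\kappa\in(0,1]$ and $\epsilon>0$, and disjoint computably enumerable sets $S_+,S_-\subset\mathbb N$. There are an integer $n$ and nonnegative $n\times n\times n$ arrays $c_a$, $a\in\mathbb N$, whose entries are rational functions of $a$ over $\mathbb Q$, with the following properties. Each array satisfies $c_{max}\le10\,c_{min}$ and has its unique largest entry at $(1,1,1)$. The trajectory of (1) from $\mathbf 1$*

1. *reaches a fixed point $(\theta\mathbf e_1,\theta\mathbf e_1,\theta\mathbf e_1)$, $\theta>0$, if $a\in S_+$;*
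2. *reaches zero if $a\in S_-$;*
3. *never decides, and converges to an internal fixed point, otherwise.*

*In cases 1 and 2, the same composition or zero, respectively, is reached for all arrays and initial weights in a neighbourhood of $(c_a,\mathbf 1)$. This neighbourhood depends on $a$.*

The three cases are the three alternatives of [5, Corollary 3.7]. The step size condition of [5] is $\kappa\le(c_{min}/c_{max})^2$, so it holds here whenever $\kappa\le1/100$.

Taking $S_+$ and $S_-$ to be computably inseparable [12] gives the following consequence.

**Corollary 2.2** *For every $\kappa,\epsilon$ as above there is an $n$ for which it is undecidable whether the trajectory from $\mathbf 1$ decides, given a nonnegative rational $n\times n\times n$ array with $c_{max}\le10\,c_{min}$. Moreover, no algorithm that halts on all these arrays separates those for which all sufficiently small perturbations of $\mathbf 1$ give the best match from those for which they all give zero.*

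For the running time, fix an optimal universal machine $U$ in the sense of Kolmogorov complexity. The busy beaver function $\Sigma(b)$ is the largest integer printed by a program of at most $b$ bits. Consider the nonnegative $n\times n\times n$ arrays with $c_{max}\le10\,c_{min}$ whose entries are fractions of $b$-bit integers. Let $N(b)$ be the largest number of iterations needed among those for which the trajectory from $\mathbf 1$ decides.

**Theorem 2.3** *For every $\kappa,\epsilon$ as above there are $n$ and $C$ such that, for all large $b$,*
$$\Sigma(b/C)\le N(b)\le\Sigma(Cb).$$
*In particular, $N$ eventually exceeds every computable function. The lower bound is attained by arrays on which the circuit returns the best match, and it holds on a neighbourhood of each such array and of $\mathbf 1$.*

The proof stores a vector in differences of weights, while the sums of these weights decrease slowly. We choose the array so that the division by $K^{(\ell)}$ erases the stored vector exactly in each step and replaces it by a quadratic function of itself. A map of weight zero watches the sign of one coordinate. When this sign becomes positive, the erasure fails. The remainder then breaks a tie between two output maps, and the winner eliminates all other maps. Finally, auxiliary maps steer the circuit from $\mathbf 1$ to the exact starting point of this computation.

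## 3 Proof of the main result

Section 3.1 encodes $S_\pm$ in a polynomial recurrence. Sections 3.2 and 3.3 realize the recurrence in a circuit, and section 3.4 supplies its initial state. The theorems are proved in sections 3.5 and 3.6.

All our arrays are symmetric, so the three layers have equal weights $\mathbf x$ at all times. We identify an array with the cubic form $F(\mathbf x)=\sum c(i,j,k)x_ix_jx_k$. Until section 3.5 we ignore the threshold and study
$$x_i'=\max\bigl(0,\;x_i-\kappa(1-g_i/K)\bigr),\qquad \mathbf g=\tfrac13\nabla F,\quad K=\max_i g_i.\tag{2}$$
Multiplying $F$ by a positive constant does not change (2). Multiplying both $\mathbf x$ and $\kappa$ by a positive constant maps trajectories to trajectories. We write $|\mathbf x|$ for the sum of the weights and $\|\cdot\|$ for the Euclidean norm.

### 3.1 A polynomial recurrence

Moosbrugger [10] proved, using counter machines, that positivity along orbits of polynomial maps is undecidable. We need a version with one fixed homogeneous map and two outcomes, and we give a short proof by a different method. Combining Baker's theorem with density on a torus is standard for linear recurrences [11], and it was used to obtain undecidability in [7].

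**Lemma 3.1** *There are a homogeneous polynomial map $P$ over $\mathbb Z$ of degree $2^J$, $J\ge3$, and an initial vector with entries in $\mathbb Z[a]$, such that the coordinates $w_0,w_1,w_2$ behave as follows along its orbit.*

1. *$w_0>0$ at all times.*
2. *$w_1>0$ at some time if and only if $a\in S_+\cup S_-$.*
3. *If $a\in S_\pm$, then $\pm w_2>0$ whenever $w_1>0$.*

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there are integer polynomials $D_\pm$ such that $a\in S_\pm$ exactly when $D_\pm(a,y)=0$ for some $y\in\mathbb N^k$.

Let $\zeta_j=\pi_j/\bar\pi_j$ for $j=1,\dots,k$, where the $\pi_j$ are Gaussian primes over distinct primes congruent to $1$ modulo $4$. The $\zeta_j$ are multiplicatively independent, so $(\zeta_1^t,\dots,\zeta_k^t)$ is equidistributed on the torus by Weyl's theorem. Baker's theorem on linear forms in logarithms [3] gives a constant $A>0$ with
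$$|\zeta_j^r-1|\ge(2r)^{-A}\qquad\text{for all }j\text{ and all }r\ge1.\tag{3}$$

For $t\ge1$ put $\omega_j(t)=|\zeta_j^t-1|^{-2}$ and, with the convention $0^0=1$,
$$\mu_{j,r}(t)=\sum_{y=0}^{t-1}y^r2^{-y}\omega_j(t-y),$$
$$s_\pm(t)=\sum_{y\in\{0,\dots,t-1\}^k}\bigl(1-2D_\pm(a,y)^2\bigr)\prod_j2^{-y_j}\omega_j(t-y_j).$$
Expanding in monomials expresses $s_\pm$ as a finite combination, over $\mathbb Z[a]$, of products $\prod_j\mu_{j,r_j}$. If $a\notin S_\pm$, then $s_\pm(t)<0$ for all $t$.

Suppose that $D_\pm(a,y^*)=0$. We show that $s_\pm(t)>0$ for some $t$. By (3), integers $r\ge0$ with $|\zeta_j^r-1|<\rho$ are more than $\frac12(2\rho)^{-1/A}$ apart. One of them is $0$, so at most $2X(2\rho)^{1/A}$ of them lie in $[1,X]$. Therefore the set of $t$ for which
$$|\zeta_j^{t-y}-1|\ge2^{-y/4}\qquad\text{for all }j\text{ and }H\le y<t\tag{4}$$
fails has upper density $O(2^{-H/(4A)})$. By equidistribution, the set of $t$ with
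$$|\zeta_j^{t-y_j^*}-1|<H^{-A-1}\qquad\text{for all }j\tag{5}$$
has density at least $(H^{-A-1}/\pi)^k$. For large $H$, some $t>H$ thus satisfies both (4) and (5).

For this $t$, the terms of $\mu_{j,r}(t)$ with $y\ge H$ sum to $O(1)$. For $y<H$ with $y\ne y_j^*$, (3) and (5) give
$$|\zeta_j^{t-y}-1|\ge(2H)^{-A}-H^{-A-1},$$
so these terms sum to $O(H^{2A})$. The weight $W_j=2^{-y_j^*}\omega_j(t-y_j^*)$ of the remaining term is at least $2^{-y_j^*}H^{2A+2}$. Hence
$$\mu_{j,r}(t)=W_j\bigl((y_j^*)^r+O(H^{-2})\bigr),\qquad s_\pm(t)=\bigl(1+O(H^{-2})\bigr)\prod_jW_j>0.$$

It remains to generate these sequences by one map. We have
$$\mu_{j,r}(t+1)=0^r\omega_j(t+1)+\frac12\sum_{i\le r}\binom ri\mu_{j,i}(t).$$
Form the vector consisting of $-s_+s_-$, $s_+-s_-$, $a$, the real and imaginary parts of the $\zeta_j^t$, and the $\mu_{j,r}$ with $r\le2\max\deg D_\pm$. It evolves by a fixed rational map over $\mathbb Q$ with a common denominator that is positive along the orbit. At $t=1$ its entries lie in $\mathbb Q[a]$. Clear denominators and homogenize to a sufficiently large degree $2^J$ with a new coordinate $w_0$. Then $w_0>0$, $w_1/w_0=-s_+s_-$ and $w_2/w_0=s_+-s_-$. The assertions follow because $S_+$ and $S_-$ are disjoint. □

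### 3.2 The core circuit

Write $P=P_{J-1}\circ\dots\circ P_0$ with homogeneous quadratic integer maps $P_j$. For $j<J-1$, let $P_j$ list all products of two coordinates, with $w_0^2$ as its zeroth coordinate. The last map forms the required integer combinations of such products. Let $w(0)$ be the initial vector of Lemma 3.1 and set
$$w(t+1)=P_{t\bmod J}(w(t)).$$
These are nonzero integer vectors.

Let $\xi=(\xi^0,\dots,\xi^{J-1})\in\mathbb R^h$, where the block $\xi^j$ lies in the domain of $P_j$. Define
$$G(\xi)=\sum_{j\bmod J}\langle\xi^{j+1},P_j(\xi^j)\rangle,\qquad B(\xi)=\xi^0_2\,\xi^1_0.$$
The form $G$ is a cyclic version of the classical cotangent lift (compare [13]). If only the block $\xi^j$ is nonzero, then $B=0$, and $\nabla G$ equals $P_j(\xi^j)$ in block $j+1$ and zero elsewhere.

The core has the following weights:

- a *reference* weight $u$;
- a *sentinel* weight $z$;
- two *output* weights $v^\pm$;
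- *register* weights $y_i^\pm$ for $i=1,\dots,h$.

We call the $m=2h+2$ output and register weights *paired*. Let $Y$ be their sum, and put $\xi_i=y_i^+-y_i^-$ and $d=v^+-v^-$. With $\alpha=1/(1000m)$, define
$$F_0=3Yu^2+(1-\alpha^2)Y^3-\tfrac38Y\|\xi\|^2+\tfrac34Yd^2+\tfrac18d^3+3\eta(G+dB)+6zu(Y+\eta\xi^0_1).\tag{6}$$
The rational number $\eta>0$ is chosen so small that the terms containing it change each array entry by at most $1/100$, and that
$$\eta|\xi_1^0|,\quad\eta|B|,\quad\eta\|\nabla_\xi(G+dB)\|\ \le\ \|\xi\|/20\qquad\text{when }\|\xi\|,|d|\le1.\tag{7}$$

At $z=0$ the matches are
$$\begin{aligned}g_u&=2uY,& g_{y_i^\pm}&=\bar g\pm\bigl(-\tfrac14Y\xi_i+\eta\,\partial_{\xi_i}(G+dB)\bigr),\\ g_z&=2u(Y+\eta\xi_1^0),\qquad& g_{v^\pm}&=\bar g\pm\bigl(\tfrac12Yd+\tfrac18d^2+\eta B\bigr),\end{aligned}\tag{8}$$
where $\bar g=u^2+(1-\alpha^2)Y^2-\frac18\|\xi\|^2+\frac14d^2$.

**Lemma 3.2** *The diagonal entries of $F_0$ at $v^+$ and $v^-$ are $15/8-\alpha^2$ and $13/8-\alpha^2$. All other nonzero entries lie in $[0.5,1.3]$. For nonnegative weights with $z=0$ we have $K\ge\frac25|\mathbf x|^2$.*

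**Proof.** First omit the terms containing $\eta$. The nonzero entries involving $u$ or $z$ then equal $1$. An entry with three paired indices equals $1-\alpha^2$ plus a correction. The correction is $7/8$ and $5/8$ at the two stated entries, and lies in $[-3/8,1/4]$ elsewhere. The terms containing $\eta$ do not affect the two stated entries. Finally, $\|\xi\|\le Y$ gives
$$K\ge\bar g\ge u^2+(7/8-\alpha^2)Y^2\ge\tfrac25(u+Y)^2.\qquad\square$$

We run the core with step size $4$ and rescale it later. As long as no paired weight is truncated at zero, (2) and (8) give
$$\xi'=\Bigl(1-\frac{2Y}K\Bigr)\xi+\frac{8\eta}K\nabla_\xi(G+dB),\qquad d'=d+\frac{4Yd+d^2+8\eta B}{K}.\tag{9}$$
If $u=1$ and the reference has the largest match, then $K=2Y$. The first term of $\xi'$ then vanishes, whatever the value of $Y$.

The initial state is
$$u=1,\quad z=0,\quad v^\pm=\tfrac12-4h\alpha,\quad y_i^\pm=4\alpha\pm\tfrac12\xi_i,\quad \xi=\Bigl(\frac{\delta\,w(0)}{\|w(0)\|^4},0,\dots,0\Bigr).\tag{10}$$
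It has $Y=1$ and is a rational function of $a$. The rational number $\delta\in(0,\alpha^2)$ will be chosen sufficiently small, independently of $a$. Since weights never increase, $z$ stays zero.

We next control the slow motion of $u$ and $Y$. Put
$$e=|d|+\|\xi\|,\qquad \sigma=(1+\alpha)Y-u,\qquad \Gamma=\alpha^2Y^2-(u-Y)^2=\sigma(2\alpha Y-\sigma),$$
and $\Gamma^\pm=\max(\pm\Gamma,0)$. When $e\le1$, (7) and (8) show that $g_z$ is within $e$ of $g_u$, and that every paired match is within $e$ of $g_u-\Gamma$. Hence
$$|K-2uY-\Gamma^-|\le e.\tag{11}$$

**Lemma 3.3** *Suppose $\sum_{s<t}e(s)\le20\alpha^2$. Then up to time $t$ all weights except $z$ are positive, $|\mathbf x|$ has decreased by at most $2\alpha$, and $|\sigma|\le3\alpha/2$. In particular $v^\pm\ge0.49$. At each time before $t$ at which $\sigma\ge0$,*
$$\Gamma\ge\alpha\sigma/4,\qquad\sigma'\ge3\sigma/4-6me.\tag{12}$$

**Proof.** Initially $\sigma=\alpha$, and all weights except $z$ are at least $3\alpha$. Suppose the bounds hold up to the current time. Then $4/K\le5/2$ and $\alpha/4\le2\alpha Y-\sigma\le4\alpha$. In particular, $\Gamma$ has the sign of $\sigma$.

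By (11), before truncation $u$ decreases by $4\Gamma^-/K$ with error at most $5e/2$. Each paired weight decreases by $4\Gamma^+/K$ with error at most $5e$. Set
$$R=\frac4K\bigl((1+\alpha)m\Gamma^++\Gamma^-\bigr)\le|\sigma|/4.$$
The total decrease of the weights is at most $R+6me$, and
$$|\sigma'-\sigma+R\operatorname{sgn}\sigma|\le6me.$$
This gives (12) and $|\sigma'|\le|\sigma|-R+6me$. Sum over the steps and use $6m\sum e\le0.12\alpha$. We obtain $|\sigma'|\le1.12\alpha$ and a cumulative decrease of at most $1.24\alpha$. No positive weight is therefore truncated, and the induction continues. □

### 3.3 Simulation and decision

In this section $C$ denotes positive constants independent of $a$, $t$ and $\delta$. Let $t_*$ be the first multiple of $J$ with $w_1(t_*)>0$, and let $t_*=\infty$ if there is none.

**Lemma 3.4** *For small $\delta$ and all finite $t\le t_*$ we have $u=1$, $d=0$ and $\sigma\ge\alpha2^{-t}$. The only nonzero block of $\xi$ is block $t\bmod J$. It equals $\lambda_tw(t)$, where*
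$$0<\lambda_t\|w(t)\|^4\le\delta2^{-t}.$$
*At these times every paired match is smaller than $g_u$.*

**Proof.** The description of the state holds at $t=0$. Assume it holds through time $t$. Then $e(s)\le\delta2^{-s}$ for $s\le t$, so Lemma 3.3 applies. For small $\delta$, (12) gives $\Gamma\ge\alpha^22^{-t}/4>e$, which proves the last assertion. It also gives $\sigma'\ge\alpha2^{-t-1}$.

If $t<t_*$, then $\xi_1^0\le0$, so $K=g_u=2Y$ and $u'=1$. By (9), $d'=0$ and $\xi'=(4\eta/Y)\nabla G$. Thus $\lambda_{t+1}=4\eta\lambda_t^2/Y$ and
$$\lambda_{t+1}\|w(t+1)\|^4\le C\bigl(\lambda_t\|w(t)\|^4\bigr)^2\le\delta2^{-t-1}.\qquad\square$$

**Lemma 3.5** *Let $\delta$ be sufficiently small. If $a\in S_\pm$, then $v^\pm\in[0.49,0.5]$ at all times, and every other weight vanishes after finitely many steps. If $a\notin S_+\cup S_-$, then both output weights stay in $[0.49,0.5]$.*

**Proof.** The second assertion follows from Lemmas 3.3 and 3.4, since $t_*=\infty$. For the first, $t_*$ is finite and we follow the trajectory through three stages.

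*The tie is broken.* Write $w=w(t_*)$, $\lambda=\lambda_{t_*}$ and $\rho=\lambda\|w\|\le\delta$. At time $t_*$ the sentinel has the largest match, $K=2(Y+\eta\lambda w_1)$. Since $w_1$ is a positive integer, $\tau=1-2Y/K$ satisfies $\lambda/C\le\tau\le C\rho$. At time $t_*+1$ we have
$$u=1-4\tau,\qquad d=0,\qquad\xi^0=\tau\lambda w,\qquad\xi^1=\frac{8\eta}K\lambda^2P_0(w),$$
and the other blocks vanish. Hence $\|\xi\|\le C\rho^2$. Since $w_0$ and $w_2$ are nonzero integers, $B$ has the sign of $w_2$ and $|B|\ge\lambda^4/C$.

At this time $\sigma\ge-6m\rho$ by (12), so the new maximum satisfies $|K-2Y|\le C\rho$ by (11). Lemma 3.3 still applies. By (9), at time $t_*+2$ the number $d$ has the sign of $w_2$ and
$$\lambda^4/C\le|d|\le C\rho^4,\qquad\|\xi\|\le C\rho^3.$$
Since $\rho^6=\lambda^4(\lambda\|w\|^3)^2\le\lambda^4\delta^2$, it follows that
$$\|\xi\|^2\le C\delta^2|d|.\tag{13}$$
By Lemma 3.1, the larger output weight is $v^\pm$ when $a\in S_\pm$. We call it the *leader*.

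*The lead grows.* We claim that, while $|d|<4\alpha^2$, each further step satisfies
$$d'/d\ge2,\qquad\|\xi'\|\le\|\xi\|/2.$$
If this has held so far, then (13) persists, and the sum of $e$ through the current time is at most $8\alpha^2+C\delta$. Lemma 3.3 and (11) give $|1-2Y/K|\le1/100$. The bound on $\xi'$ follows from (7) and (9). The bound on $d'/d$ follows from (9), because $4Y/K\ge1.98$, $|d|<4\alpha^2$ and $|B|\le C\delta^2|d|$.

We therefore reach a state in which $|d|\ge4\alpha^2$ and $\|\xi\|\le\delta$. By Lemma 3.3, the leader still has weight at least $0.49$.

*The other maps are eliminated.* Consider any state with $z=0$, $u,Y\le1$, $|d|\ge4\alpha^2$ and a leader of weight at least $0.49$. If $\xi=0$, then by (8) the match of the leader is at least
$$\bar g+\tfrac38Y|d|\ge\bar g+\tfrac32\alpha^2Y,$$
while every other match is at most $\bar g+\alpha^2Y^2$. Hence there is a $\delta_1>0$, independent of $a$ and $\delta$, such that the leader wins by at least $\alpha^2/5$ whenever $\|\xi\|\le\delta_1$.

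In such a step the leader is unchanged and $|d|$ does not decrease. Since $K\le8$, every other weight decreases by at least $\alpha^2/10$ or becomes zero. Truncation does not increase the absolute difference of two weights, and $K$ is bounded below by Lemma 3.2. Thus (9) gives $\|\xi'\|\le C\|\xi\|$, where we may take $C\ge1$. Choose $\delta$ with $\delta C^{10/\alpha^2}\le\delta_1$. These estimates then hold for $10/\alpha^2$ steps, after which only the leader remains. □

### 3.4 Reaching the initial state

The next lemma adds maps, called *timers*, which move the old weights along a prescribed segment and then disappear.

**Lemma 3.6** *Fix a rational $\kappa\in(0,1]$, a dimension $n_0$ and $\gamma\in\{1/3,1/4\}$. There is an integer $r$ with the following property. Let $F$ be a cubic form on $\mathbb R^{n_0}$ with entries in $[0,2]$. Let $\mathbf p\le\mathbf q$ be vectors in $[0,1]^{n_0}$ which agree in at least one coordinate. Then $F$ extends to a cubic form $\tilde F$ on $\mathbb R^{n_0+2r}$ such that*

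1. *every entry involving a new index lies in $[0.9\gamma,1.1\gamma]$;*
2. *the trajectory of (2) from $(\mathbf q,\mathbf 1)$ reaches $(\mathbf p,\mathbf 0)$.*

*The entries of $\tilde F$ are polynomials over $\mathbb Q$ in $\mathbf p$, $\mathbf q$ and the entries of $F$.*

**Proof.** Put $t_2=\lceil200/\kappa\rceil$ and $t_1=t_2-\frac12$. Divide the timers into two groups of size $r$, with mean weights $\bar z_1$ and $\bar z_2$. Consider the line $\mathbf X(t)$ on which the old weights are
$$\mathbf x(t)=\mathbf q-(t/t_2)(\mathbf q-\mathbf p)$$
and every timer of group $i$ has weight $1-t/t_i$. The constant vector $\nu=\mathbf 1+\dot{\mathbf X}/\kappa$ has entries in $[0.99,1]$, and its largest entry is $1$.

The functions $1-t/t_1$ and $1-t/t_2$ span the affine functions of $t$. So there are vectors $\Lambda_1,\Lambda_2$, linear in $(\mathbf p,\mathbf q)$ and independent of $r$, with $\mathbf x=\bar z_1\Lambda_1+\bar z_2\Lambda_2$ on the line. Define
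$$E(\mathbf x)=F(\mathbf x)-\gamma\langle\nu,(\mathbf x,\mathbf 0)\rangle^3,\qquad\tilde F(\mathbf X)=\gamma\langle\nu,\mathbf X\rangle^3+E(\mathbf x-\bar z_1\Lambda_1-\bar z_2\Lambda_2).$$
Then $\tilde F(\mathbf x,\mathbf 0)=F(\mathbf x)$. Each timer enters the argument of $E$ with coefficient $-\Lambda_i/r$. A new entry therefore equals $\gamma\nu_i\nu_j\nu_k+O(1/r)$, uniformly in $F,\mathbf p,\mathbf q$. This proves the first assertion for large $r$.

On the line the argument of $E$ vanishes, and $\nabla E(\mathbf 0)=0$. Hence $\mathbf g/K=\nu$, and (2) sends $\mathbf X(t)$ to the positive part of $\mathbf X(t+1)$. No coordinate becomes negative at an integer time before $t_2$. At time $t_2$ the positive part is $(\mathbf p,\mathbf 0)$. □

### 3.5 Proof of Theorem 2.1

Let $\mathbf p_a$ be the state (10) multiplied by $\kappa/4$. With step size $\kappa$, the core trajectory from $\mathbf p_a$ is $\kappa/4$ times the trajectory studied above.

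Apply Lemma 3.6 to $F_0$ with $\mathbf p=\mathbf q=\mathbf p_a$ and $\gamma=1/3$. This gives a form $F_1$, whose timers we call inner. Apply it again to $F_1$ with $\mathbf p=(\mathbf p_a,\mathbf 1)$, $\mathbf q=\mathbf 1$ and $\gamma=1/4$. This gives a form $F_2$ with additional outer timers. The entries of $F_2$ are rational functions of $a$, and the nonzero ones lie in $[0.2,2]$. We give $v^+$ the index $1$, so that the unique largest entry is at $(1,1,1)$.

The trajectory of $F_2$ from $\mathbf 1$ first reaches $(\mathbf p_a,\mathbf 1,\mathbf 0)$. At any state $\mathbf X$, an outer timer has match at most $0.275|\mathbf X|^2$, while an inner timer has match at least $0.3|\mathbf X|^2$. The eliminated outer timers thus do not affect $K$. The trajectory follows $F_1$ and reaches $(\mathbf p_a,\mathbf 0,\mathbf 0)$. From then on every timer has match less than $\frac25|\mathbf X|^2$, so by Lemma 3.2 the trajectory follows the core.

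We now restore the threshold. Let $c_a$ be the array of $F_2$ multiplied by $256\epsilon/(7\kappa^2)$. In the units of section 3.3, the threshold then equals $7/16$.

If $a\notin S_-$, then Lemma 3.5 and monotonicity give $v^+\ge0.49$ in these units at all times, including those before the core starts. Since the array is nonnegative,
$$K\ge(15/8-\alpha^2)(0.49)^2>7/16.$$
The threshold therefore never acts. For $a\in S_+$ the trajectory reaches a state supported on $v^+$. By Lemma 3.2 and the bounds on the timer entries, this map has the strictly largest match there, so the state is fixed. For $a\notin S_+\cup S_-$ the weights decrease to a limit with both outputs positive. The map (1) is continuous at that limit, which is thus an internal fixed point.

If $a\in S_-$, the trajectory without the threshold reaches a state supported on $v^-$. There
$$K\le(13/8)(1/2)^2<7/16.$$
The trajectory of (1) therefore falls below the threshold at or before that time, and reaches zero.

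It remains to consider perturbations, which need not be symmetric. Without the threshold, the three-layer map is continuous in the array and the weights wherever all $K^{(\ell)}>0$. A sufficiently small perturbation thus stays close to any prescribed finite part of the trajectory.

In case 1, the perturbed trajectory stays above the threshold and comes close to $(\theta\mathbf e_1,\theta\mathbf e_1,\theta\mathbf e_1)$. Near this point map $1$ wins in each layer by a fixed margin, and one more step removes the other, small, weights. In case 2, some layer of the perturbed trajectory falls below the threshold and becomes zero. The matches of the other layers then vanish, and these layers become zero in the next step. □

### 3.6 Proof of Theorem 2.3

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. Apply Theorem 2.1 with
$$S_+=\{2^i(2p+1):\varphi_i(p)\text{ halts}\},\qquad S_-=\emptyset.$$
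Identify programs for $U$ with positive integers by prefixing a binary digit $1$. By the recursion theorem [12], there is an index $i$ such that $\varphi_i(p)$ does the following. It computes $k=U(p)$ and runs the circuit from $\mathbf 1$ for $k$ iterations on $c_a$, where $a=2^i(2p+1)$. It halts if and only if the circuit has not decided by then. This simulation uses only rational arithmetic.

Suppose $U(p)=k$. If the circuit decided within $k$ iterations, we would have $a\notin S_+$, contrary to case 3 of Theorem 2.1. Hence $a\in S_+$, and the circuit returns the best match after more than $k$ iterations. At iteration $k$ each layer has at least two positive weights, and by continuity this persists under small perturbations.

The entries of $c_a$ are fixed rational functions of $a$, so they have $O(\log(p+2))$ bits. Choosing $p$ to attain $\Sigma(b/C)$, for a sufficiently large $C$, proves the lower bound.

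Conversely, a program of $O(b)$ bits can contain an array attaining $N(b)$, simulate the circuit on it and print the number of iterations. Thus $N(b)\le\Sigma(Cb)$. □

## 4 Discussion

The weights of a map-seeking circuit always converge, yet three layers suffice to make its outcome undecidable and its time to a decision as large as any terminating computation of comparable description length. The step size condition of [5] does not prevent this. Consequently, a computable running time bound that covers the standard starting point needs hypotheses beyond nonnegativity, that condition and a bound on the bit length of the data.

Our construction uses exact arithmetic, synchronous updates and the participation of eliminated maps in the maximum. Its arrays are symmetric and have zero entries, so case 3 of Theorem 2.1 does not contradict a statement about generic arrays. The neighbourhoods in our theorems depend on the array, and we prove no lower bound for random perturbations of a fixed size. We also do not know whether the outcome is decidable for two layers.
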